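# Decay Rate Limits in Simultaneous Stabilization by Controllers Having Integer Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Encrypted control calls for controllers whose denominator is an integer monic polynomial. Lee, Lee, and Kim proved that every discrete-time single-input single-output linear plant is stabilized by a strictly proper controller of this kind. This paper examines how far their theorem extends when one such controller must place the closed-loop poles of several plants in a disk of radius $\rho$. For every $n\ge2$ and $\rho<e^{-2/n}$, we construct two plants of order at most $n$ that share a first-order deadbeat controller, yet no integer controller of any order attains $\rho$ for both. This is tight up to the constant in the exponent. There is an absolute constant $c>0$ such that, for two plants of order at most $n$, every $\rho\in[e^{-c/n},1]$ attained by a real controller is attained by an integer one. For three plants, the obstruction occurs at every $\rho<1$, already at order one.

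## I. Introduction

This paper asks how fast a closed loop can be made when a single controller with integer coefficients has to work for more than one plant. Consider proper single-input single-output discrete-time plants

$$P_i(z)=\frac{N_{p,i}(z)}{D_{p,i}(z)},\qquad i=1,\dots,k,\tag{1}$$

where $D_{p,i}$ is monic and coprime to $N_{p,i}$. A *controller* is a pair of real polynomials, not necessarily coprime, written as

$$C(z)=\frac{N_c(z)}{D_c(z)},\qquad D_c\text{ monic},\quad \deg N_c<\deg D_c.\tag{2}$$

It is an *integer controller* if $D_c\in\mathbb Z[z]$. Given $\rho\in(0,1]$, it *$\rho$-stabilizes* $P_i$ if all roots of

$$D_{p,i}(z)D_c(z)-N_{p,i}(z)N_c(z)\tag{3}$$

have modulus less than $\rho$. Thus $\rho=1$ is ordinary stability, and a smaller $\rho$ prescribes a decay rate. The order of the controller is unrestricted.

The integer constraint comes from encrypted control, where an integer state matrix allows a dynamic controller to run on ciphertexts indefinitely [2], [3]. Such a controller is stable only if all its poles are zero [4]. Earlier designs used an extra input channel [3], strong stabilizability [5], suitable algebraic integers [6], or a constant plant numerator [7]. Lee, Lee, and Kim [1] dispensed with all of these and showed that each plant has a stabilizing integer controller. Their construction is tailored to one model, so it gives no guarantee for a second operating point or a failure mode.

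For real controllers, simultaneous stabilization of two plants reduces to a parity interlacing test [8]–[10]. For three plants, conditions on the real axis no longer suffice [11], and the problem is linked to omitted values of analytic functions [12], [13]. These works decide whether any common controller exists. We are not aware of a result on what the integer constraint costs once a common real controller is available.

We show that the answer depends on the number of plants. Call $\rho$ *preserved* for $(k,n)$ if any $k$ plants of order at most $n$ that have a common $\rho$-stabilizing controller also have an integer one. With an absolute constant $c>0$, the results are as follows.

| Number of plants | Preserved | Not preserved |
|---|---|---|
| $k=1$ | every $\rho\in(0,1]$ (Proposition 1) | none |
| $k=2$ | every $\rho\in[e^{-c/n},1]$ (Theorem 3) | every $\rho<e^{-2/n}$, if $n\ge2$ (Theorem 2) |
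| $k\ge3$ | $\rho=1$ is left open | every $\rho<1$, if $n\ge1$ (Theorem 1) |

Hence the existence theorem of [1] extends to every simultaneously stabilizable pair, but the best rate that can be guaranteed for pairs is $1-\Theta(1/n)$. In both counterexamples, a first-order real controller puts every closed-loop pole at the origin. The counterexamples have large coefficients, and our value of $c$ is extremely small.

Section II collects the tools and settles the single-plant case. Section III constructs the counterexamples, and Section IV proves the matching result for two plants. Section V applies it to the conversion of a pre-designed controller, and Section VI closes with open questions.

*Notation:* $\mathcal O_R$ is the ring of functions holomorphic near $\{|w|\le R\}$ with real Taylor coefficients. A *unit* is an element with no zero in this closed disk. The mean of $F$ and the maximum of $|F|$ over $|w|=r$ are $\langle F\rangle_r$ and $\|F\|_r$. We write $(x)_+:=\max\{x,0\}$, $\log^+x:=(\log x)_+$, and $m_r(f):=\langle\log^+|f|\rangle_r$. The coefficient of $w^j$ in $f$ is $[w^j]f$, and $O(w^j)$ denotes a function vanishing to order at least $j$ at the origin. For a polynomial $p$, $|p|_1$ is the sum of the absolute values of its coefficients. The imaginary unit is $\mathrm i$.

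## II. Preliminaries and Problem Formulation

### A. Preliminaries

We work in the variable $w=1/z$ and put $R:=1/\rho$. With $n_i:=\deg D_{p,i}$ and $n_c:=\deg D_c$, define

$$\begin{aligned}D_i(w)&:=w^{n_i}D_{p,i}(1/w), & N_i(w)&:=w^{n_i+1}N_{p,i}(1/w),\\ A(w)&:=w^{n_c}D_c(1/w), & B(w)&:=w^{n_c-1}N_c(1/w).\end{aligned}$$

Then $D_i$ and $N_i$ are coprime, $D_i(0)=A(0)=1$, and $N_i(0)=0$. The polynomial (3) becomes

$$Q_i:=AD_i-BN_i,\tag{4}$$

and the controller $\rho$-stabilizes $P_i$ exactly when $Q_i$ is a unit of $\mathcal O_R$. Conversely, any real polynomials $A,B$ with $A(0)=1$ define a controller, by taking $n_c$ large.

**Lemma 1.** *Suppose that $A\in\mathbb Z[w]$, $A(0)=1$, and $B\in\mathcal O_R$ make $Q_1,\dots,Q_k$ units. Then an integer controller $\rho$-stabilizes all the plants.*

*Proof.* The Taylor polynomials of $B$ converge uniformly on $|w|\le R$. Replacing $B$ by one of high degree keeps each $Q_i$ a unit. ∎

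The lower bounds use integrality only through the next lemma.

**Lemma 2.** *Let $A\in\mathbb Z[w]$ with $A(0)=1$.*

1. *If $A$ has a zero, then it has one in $|w|\le1$.*
2. *The function $\langle\log|A|\rangle_r/\log r$ is nonincreasing for $r>1$.*

*Proof.* The leading coefficient $\alpha$ satisfies $|\alpha|\ge1$. The product of the zeros has modulus $1/|\alpha|$, which proves 1). By Jensen's formula, the function in 2) equals

$$\frac{\log|\alpha|}{\log r}+\sum_{A(\zeta)=0}\max\Big\{1,\frac{\log|\zeta|}{\log r}\Big\},$$

and every term is nonincreasing. ∎

We also use three classical results.

- **(F1)** (Schottky's theorem [14, Ch. 1]) If $f$ is holomorphic in $|w|<R$, omits $0$ and $1$, and $|f(0)|\le1$, then $\log|f(w)|\le7(R+|w|)/(R-|w|)$.
- **(F2)** (Lemma on the logarithmic derivative [15, Ch. 2]) If $f\in\mathcal O_R$, $f(0)=1$, and $1\le r<r'\le R$, then
$$m_r(f'/f)\le M\Big(1+\log^+m_{r'}(f)+\log^+\frac1{r'-r}\Big),$$
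where $M$ depends only on $R$.
- **(F3)** (Jackson's theorem [16, Ch. 7]) A $2\pi$-periodic function with Lipschitz constant $\Lambda$ is uniformly within $M\Lambda/L$ of a trigonometric polynomial of degree at most $L$, where $M$ is absolute.

### B. Problem formulation

**Problem 1.** Given $k$ and $n$, find the values $\rho\in(0,1]$ for which the following are equivalent for all plants (1) of order at most $n$:

- (R) Some controller $\rho$-stabilizes $P_1,\dots,P_k$.
- (I) Some integer controller $\rho$-stabilizes $P_1,\dots,P_k$.

For $k=1$, both statements always hold. This is a mild extension of [1, Theorem 1], and the scaling in its proof follows [1, Proposition 2].

**Proposition 1.** *For every $\rho\in(0,1]$, every plant is $\rho$-stabilized by an integer controller.*

*Proof.* Drop the index $i$. If $N=0$, then $D=1$ and $(A,B)=(1,0)$ works. Otherwise, choose a real polynomial $V$ with $V(0)=0$ and $VD=1$ at each nonzero root of $N$. Obtain $A$ by rounding the coefficients of $1+tV$ to integers. For large $t$, we have $\operatorname{Re}(AD)>0$ at all roots of $N$.

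Let $g$ be a real polynomial that interpolates the principal branch of $\log(AD)$ at these roots, with multiplicity. Then $B:=(AD-e^g)/N$ is entire and $Q=e^g$, so Lemma 1 applies. ∎

## III. Main Result

We first introduce plants that share a deadbeat controller. We then show that any controller that is fast for two or three of them has a pole configuration that Lemma 2 forbids.

### A. Proposed family of plants

For $n\ge1$, $a\in(0,1)$, and $s\in\mathbb R$, let

$$P_s(z):=\frac{z^n+s(z-a)}{z^n-as},\qquad C_0(z):=\frac{-a}{z-a}.\tag{5}$$

In this section, plants are indexed by $s$. For $s\ne0$ the fraction is in lowest terms, and $P_0=1$ has order zero. Since

$$(z^n-as)(z-a)+a\big(z^n+s(z-a)\big)=z^{n+1},$$

the controller $C_0$ is deadbeat for every $P_s$. Thus (R) holds for all $\rho$ and any selection of these plants.

In the variable $w$, we have $D_s=1-asw^n$ and $N_s=w+sw^n(1-aw)$. Suppose that $(A,B)$ $\rho$-stabilizes $P_0$, so that $Q_0=A-wB$ is a unit. Define

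$$Y:=-\frac{aA+(1-aw)B}{Q_0}\in\mathcal O_R,$$

which is the Youla parameter of the controller relative to $C_0$. Substitution gives

$$\frac{Q_s}{Q_0}=1+sw^nY,\qquad f:=\frac A{Q_0}=1-aw-wY.\tag{6}$$

For an integer controller, $Y$ cannot be small.

**Lemma 3.** *If an integer controller $\rho$-stabilizes $P_0$ and $1/a<r\le R$, then $\|wY\|_r\ge\min\{1-a,\,ar-1\}$.*

*Proof.* Otherwise $|wY|<|1-aw|$ on both circles $|w|=1$ and $|w|=r$. By (6) and Rouché's theorem, $A$ then has a zero in $|w|<r$ and none in $|w|\le1$. This contradicts Lemma 2. ∎

### B. Three plants

**Theorem 1.** *Let $\varepsilon\in(0,1)$, $n=1$, $a=1-\varepsilon/3$, and $\kappa\ge e^{46/\varepsilon}$. The plants $P_0,P_\kappa,P_{-\kappa}$ of (5) share the deadbeat controller $C_0$, but no integer controller $(1-\varepsilon)$-stabilizes all three.*

*Proof.* Suppose that one does. Put $R=1/(1-\varepsilon)$ and $r=1/(1-2\varepsilon/3)$, so that $(R+r)/(R-r)\le6/\varepsilon$. By (6), both $1+\kappa wY$ and $1-\kappa wY$ are units. Hence $(1+\kappa wY)/2$ omits $0$ and $1$, and it equals $1/2$ at the origin. By (F1),

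$$\|wY\|_r\le\frac{1+2e^{42/\varepsilon}}{\kappa}<3e^{-4/\varepsilon}\le\frac\varepsilon3.$$

Since $1-a=\varepsilon/3$ and $ar-1=r\varepsilon/3$, this contradicts Lemma 3. ∎

### C. Two plants

With two plants, $\kappa w^nY$ omits only one value, which places no bound on its size. We must therefore also exclude controllers that are far from $C_0$. The idea is that a large $Y$ makes $\langle\log|A|\rangle_r$ grow faster in $r$ than Lemma 2 permits. The growth comes from the following estimate.

**Lemma 4.** *Let $g\in\mathcal O_r$ with $g=O(w^n)$, let $\lambda\ge0$, and put $T(\cdot):=\langle(\operatorname{Re}g-\lambda)_+\rangle_{(\cdot)}$. For $\tau\in(0,1)$ and $\vartheta:=2\tau^n/(1+\tau^n)$,*

$$T(\tau r)\le\vartheta T(r),\qquad \max_{|w|=\tau r}\operatorname{Re}g\le\vartheta\lambda+\frac{2T(r)}{1-\tau}.$$

*Proof.* Consider the kernel

$$\mathcal K(\varphi):=\frac{2\tau^n}{(1+\tau^n)^2}\,(1+\cos n\varphi)\sum_{j\in\mathbb Z}\tau^{|j|}e^{\mathrm ij\varphi}.$$

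The sum is the Poisson kernel, so $0\le\mathcal K\le2/(1-\tau)$. The mean of $\mathcal K$ is $\vartheta$, and its $j$-th Fourier coefficient is $\tau^{|j|}$ whenever $|j|\ge n$. These are the only frequencies present in $\operatorname{Re}g$. With $*$ denoting normalized convolution in the angle, it follows that

$$\operatorname{Re}g(\tau re^{\mathrm i\,\cdot})=\mathcal K*\operatorname{Re}g(re^{\mathrm i\,\cdot})\le\vartheta\lambda+\mathcal K*\big(\operatorname{Re}g(re^{\mathrm i\,\cdot})-\lambda\big)_+.$$

This gives the second claim. Subtracting $\lambda\ge\vartheta\lambda$ and averaging the positive part gives the first. ∎

**Theorem 2.** *Let $n\ge2$, $a=n/(n+1)$, and $0<\rho<e^{-2/n}$. There exists $\kappa_0=\kappa_0(n,\rho)$ such that the following holds for all $\kappa\ge\kappa_0$. The plants $P_0$ and $P_\kappa$ of (5) share the deadbeat controller $C_0$, but no integer controller $\rho$-stabilizes both.*

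*Proof.* Put $r_0:=e^{2/n}<R$, $r_1:=(r_0+R)/2$, and $\lambda:=\log\kappa$. Assume that $\lambda\ge\max\{3,\,2/(R-r_1)\}$ and that such an integer controller exists. Below, $M$ denotes constants that depend only on $n$ and $R$. In particular, they do not depend on $\kappa$ or on the controller.

By (6), $1+\kappa w^nY=e^g$ for some $g\in\mathcal O_R$ with $g=O(w^n)$. Therefore

$$w^{n-1}f=p-\frac{e^g}{\kappa},\qquad p:=\frac1\kappa+w^{n-1}(1-aw).\tag{7}$$

Define $T$ as in Lemma 4, so that $T(r)=m_r(e^g/\kappa)$. By (7), and since $Q_0$ is a unit with $Q_0(0)=1$, we have for $1\le r\le R$

$$|m_r(f)-T(r)|\le M,\qquad \langle\log|A|\rangle_r=m_r(f)-m_r(1/f).\tag{8}$$

*Step 1: choice of a radius.* Let $S(r):=\lambda+T(r)$, and iterate $r\mapsto r+1/S(r)$ starting from $r_1$. As long as $S$ more than doubles at each step, the iterates stay below $r_1+2/\lambda\le R$. This cannot continue forever, because $S$ is bounded on $[1,R]$. Hence there exists $r\in[r_1,R)$ such that

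$$r':=r+1/S(r)\le R,\qquad S(r')\le2S(r).$$

Fix this $r$ and write $S:=S(r)$.

*Step 2: a bound on $m_r(1/f)$.* We use the derivative argument behind Nevanlinna's second main theorem [15]. Since $\operatorname{Re}g$ has mean zero,

$$\langle|\operatorname{Re}g|\rangle_{r'}=2\langle(\operatorname{Re}g)_+\rangle_{r'}\le4S.$$

Differentiating the Schwarz integral formula gives $\|g'\|_r\le8RS^3$. By (F2) and (8), $m_r(f'/f)\le M\log S$.

Applying $\frac{d}{dw}-g'$ to (7) eliminates $e^g$ and yields

$$\frac1f=\frac{w^{n-1}}{G}\Big(\frac{n-1}{w}+\frac{f'}f-g'\Big),\qquad G:=p'-g'p.$$

As $g'=O(w^{n-1})$, we have $G=(n-1)w^{n-2}+O(w^{n-1})$. Jensen's formula then gives $\langle\log|G|\rangle_r\ge0$, so $m_r(1/G)\le m_r(G)\le M\log S$. Consequently,

$$m_r(1/f)\le M\log S.\tag{9}$$

*Step 3: comparison of growth.* Let $x:=n\log r$, so that $\log r/\log r_0=x/2$. Lemma 4 with $\tau=r_0/r$ has $\vartheta=2/(1+e^{x-2})$. Combining (8), (9), Lemma 2, and Lemma 4,

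$$\begin{aligned}T(r)&\le\langle\log|A|\rangle_r+M\log S\\&\le\frac x2\langle\log|A|\rangle_{r_0}+M\log S\\&\le\frac x2T(r_0)+M\log S\le\frac{x}{1+e^{x-2}}\,T(r)+M\log S.\end{aligned}$$

We have $1+e^{x-2}>x$ for $x>2$, and $x$ lies in the compact set $[n\log r_1,\,n\log R]\subset(2,\infty)$. Hence there is $\eta=\eta(n,R)>0$ with

$$\vartheta\le\frac{x}{1+e^{x-2}}\le1-\eta.$$

It follows that $T(r)\le M\log S\le M(\log\lambda+T(r)/\lambda)$. For large $\lambda$, this gives $T(r)\le M\log\lambda$.

*Step 4: contradiction.* Since $\tau\le r_0/r_1$, the second part of Lemma 4 gives $\operatorname{Re}g\le(1-\eta)\lambda+M\log\lambda$ on $|w|=r_0$. Therefore

$$\|wY\|_{r_0}\le\frac{\|e^g-1\|_{r_0}}{\kappa}\le\lambda^Me^{-\eta\lambda}+e^{-\lambda}.$$

The right side is independent of the controller and tends to zero as $\kappa\to\infty$. Since $1/a=1+1/n<r_0$, this contradicts Lemma 3 for large $\kappa$. ∎

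**Remark 1.** Theorems 1 and 2 cover non-minimal realizations with an integer state matrix, because $D_c$ and $N_c$ need not be coprime. Allowing direct feedthrough does not remove the phenomenon either. A proper controller $C$ for $z^{-1}P_s$ has the same polynomial (3) as the controller $z^{-1}C$ for $P_s$. Both theorems therefore hold for the strictly proper plants $z^{-1}P_s$ and all proper integer controllers, with $zC_0$ as the deadbeat controller.

**Remark 2.** The pair $A=1$, $B=-a/(1-aw)$ gives $Q_s=1/(1-aw)$. By Lemma 1, integer controllers attain every $\rho>a$ in both examples. For instance, the infimum of the attainable $\rho$ in Theorem 1 lies between $1-\varepsilon$ and $1-\varepsilon/3$.

## IV. Tightness for Two Plants

We now show that the exponent $2/n$ in Theorem 2 has the right order for all pairs of plants, whatever their coefficients. Until Theorem 3, let $P_1$ and $P_2$ be distinct nonzero plants of order at most $n$, where $n\ge1$.

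### A. Proposed framework

In this section, we substitute $Rw$ for $w$ in $A,B,D_i,N_i$ and keep the same letters. The goal then becomes to make $Q_1,Q_2$ units of $\mathcal O:=\mathcal O_1$ with $B\in\mathcal O$ and a polynomial $A$ satisfying

$$A(0)=1,\qquad [w^j]A\in R^j\mathbb Z\quad\text{for all }j.\tag{10}$$

Write $\|\cdot\|$ for the maximum modulus on the unit circle, and let $\Delta:=D_1N_2-D_2N_1\ne0$. For $u,v,y\in\mathcal O$, the update

$$A^+=A+N_2u+N_1v+y,\qquad B^+=B+D_2u+D_1v\tag{11}$$

changes (4) to

$$Q_1^+=Q_1+\Delta u+D_1y,\qquad Q_2^+=Q_2-\Delta v+D_2y.\tag{12}$$

The iteration of [1] relies on the term $v$, which leaves $Q_1$ untouched and may be arbitrarily large. Here that term disturbs $Q_2$, so every correction must be small relative to the loop it affects. We create room for the corrections by multiplying each $Q_i$ by a high power of a unit $F_i$. Taking a high power and then rounding coefficients one after another is an idea of Fekete and Szegő [17].

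To construct $F_i$, let $\Pi:=w^n\Delta N_1N_2$, whose degree is at most $5n+3\le8n$. Define the Blaschke product

$$\beta(w):=\prod_\xi\frac{e^{1/n}(w-\xi)}{e^{2/n}-\bar\xi w},$$

where $\xi$ runs over the roots of $\Pi$ in $|w|<e^{1/n}$ with multiplicity. It has real Taylor coefficients, and $\beta/\Pi$ is holomorphic in that disk. Moreover $|\beta|\le1$ there, so Cauchy's estimate gives $|\beta'|\le n$ on $|w|\le1$. Fix the absolute constants

$$\mu:=\tfrac12e^{-32},\qquad K:=\frac4\mu\log1000.$$

**Lemma 5.** *We have*

$$\langle|\operatorname{Re}\beta|\rangle_1\ge\mu,\qquad\langle|\operatorname{Re}(w\beta')|\rangle_{e^{-1/n}}\ge\mu n.\tag{13}$$

*Furthermore, there are an absolute constant $\delta\in(0,1)$ and a function $h\in\mathcal O$, holomorphic in $|w|<e^{\delta/n}$, such that $h(0)=0$, $|\operatorname{Re}h|\le1$ in that disk, and*

$$\operatorname{Re}h+|\operatorname{Re}\beta|\ge\mu/2\quad\text{on }|w|=1.\tag{14}$$

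*Proof.* Let $e^{-1/n}\le r\le1$. Each factor of $\beta$ contributes $\log\max\{r,|\xi|\}-1/n\ge-2/n$ to $\langle\log|\beta|\rangle_r$. By concavity of the logarithm, $\langle|\beta|^2\rangle_r\ge e^{-32}=2\mu$. Since $\beta=O(w^n)$, Parseval's identity gives $\langle|w\beta'|^2\rangle_r\ge2\mu n^2$. A holomorphic $F$ with $F(0)=0$ satisfies

$$\|F\|_r\,\langle|\operatorname{Re}F|\rangle_r\ge\langle(\operatorname{Re}F)^2\rangle_r=\tfrac12\langle|F|^2\rangle_r.$$

Taking $F=\beta$ and $F=w\beta'$ proves (13).

The function $\psi(\varphi):=|\operatorname{Re}\beta(e^{\mathrm i\varphi})|$ is even and $n$-Lipschitz, takes values in $[0,1]$, and has mean $\psi_0\ge\mu$. Let $h$ be the holomorphic function in $|w|<e^{\delta/n}$ with $h(0)=0$ whose real part has boundary values $\psi_0-\psi(\varphi)$. Its Taylor coefficients are real, and $|\operatorname{Re}h|\le1$.

On the unit circle, $\operatorname{Re}h=\psi_0-\mathcal P*\psi$, where $\mathcal P$ is the Poisson kernel with parameter $e^{-\delta/n}$. For $|\varphi|\le\pi$, this kernel is at most an absolute constant times $\delta/(n\varphi^2)$. For a small absolute $\delta$, its mass on $|\varphi|>\mu/(4n)$ is therefore at most $\mu/4$. Then $|\mathcal P*\psi-\psi|\le\mu/2$, and (14) follows. ∎

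Now define

$$F_1:=e^{K(h+\beta)},\qquad F_2:=e^{K(h-\beta)}.$$

These satisfy $F_i(0)=1$ and $e^{-2K}\le|F_i|\le e^{2K}$ in $|w|<e^{\delta/n}$. For every positive integer $t$, the quotient $(F_1^t-F_2^t)/\Delta$ is holomorphic in that disk.

### B. Correction of coefficients

We need two kinds of corrections to $A$. The first adds an exact monomial of high degree.

**Proposition 2.** *There is an absolute positive integer $L_0$ with the following property, where $L:=L_0n$. For every positive integer $t$, there exist $U,V,Z\in\mathcal O$ such that*

$$N_2U+N_1V+Z=w^{3Lt},$$

*and $\|U/F_1^t\|$, $\|V/F_2^t\|$, $\|Z/F_1^t\|$, $\|Z/F_2^t\|$ are all at most $M4^{-t}$, with $M$ independent of $t$.*

*Proof.* All estimates are on the unit circle. Let $\chi$ equal $0$ on $(-\infty,\mu/16]$, equal $1$ on $[\mu/8,\infty)$, and be affine in between. Define the nonnegative functions

$$\chi_1:=\chi(\operatorname{Re}\beta),\qquad\chi_2:=\chi(-\operatorname{Re}\beta),\qquad\chi_3:=1-\chi_1-\chi_2.$$

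Where $\chi_1$ or $\chi_3$ is nonzero, we have $\operatorname{Re}\beta\ge-\mu/8$, and (14) gives $|F_1|\ge e^{K\mu/4}=1000$. Thus $\chi_1,\chi_3\le|F_1|/1000$. Likewise $\chi_2,\chi_3\le|F_2|/1000$.

The maps $\zeta\mapsto\chi(\pm\operatorname{Re}\zeta)/\zeta$, extended by zero at the origin, are Lipschitz on $|\zeta|\le1$ with an absolute constant. So for $i=1,2$, the Lipschitz constant of $\chi_i/\beta$ in the angle is at most an absolute multiple of $n$. By (F3), for a large absolute $L_0$, there are $y_i=\sum_{|j|\le L}y_{ij}w^j$ with

$$|y_i-\chi_i/\beta|\le e^{-2K}/2000.$$

The $y_{ij}$ can be taken real, because $\chi_i/\beta$ has conjugate values at conjugate points. Set

$$x_1:=w^L\beta y_1,\qquad x_2:=w^L\beta y_2,\qquad x_3:=w^L-x_1-x_2.$$

These belong to $\mathcal O$, and so do $x_1/N_2$ and $x_2/N_1$. Since $|w^{-L}x_i-\chi_i|\le e^{-2K}/1000$ for $i=1,2,3$, we obtain

$$|x_i|\le2,\qquad|x_1|,|x_3|\le\frac{|F_1|}{500},\qquad|x_2|,|x_3|\le\frac{|F_2|}{500}.\tag{15}$$

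Expand $w^{3Lt}=(x_1+x_2+x_3)^{3t}$ into $27^t$ products. Assign each product to an index $i$ such that $x_i$ occurs in it at least $t$ times, and let $E_i$ be the sum of the products assigned to $i$. Put $U:=E_1/N_2$, $V:=E_2/N_1$, and $Z:=E_3$. By (15),

$$|Z|\le27^t\,2^{2t}\,\big(|F_i|/500\big)^t\le4^{-t}|F_i|^t,\qquad i=1,2.$$

The same estimate applies to $U$, with one factor $x_1$ replaced by the bounded function $x_1/N_2$. Since $|F_1|\ge e^{-2K}$, this costs a constant independent of $t$. The case of $V$ is symmetric. ∎

The second kind of correction adjusts a coefficient of lower degree. It leaves all earlier coefficients fixed but may alter later ones.

**Proposition 3.** *For every positive integer $t$ and $0\le j\le3Lt$, there are real polynomials $u_j,v_j$ of degree at most $j$ such that*

$$u_jF_1^t+v_jF_2^t=w^j+O(w^{j+1}),\qquad\|u_j\|,\|v_j\|\le2(j+1)e^{-\mu j/(12L)}.$$

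*Proof.* First let $j\le nt$, and put $X:=(F_1/F_2)^t=e^{2Kt\beta}$. For a real polynomial $q$ of degree at most $j$, let $p$ be the Taylor polynomial of $qX$ of order $j$. We claim that

$$|q(0)|\le2e^{-\mu j/(4n)}\big(|p|_1+|q|_1\big).\tag{16}$$

To prove this, we may assume $q(0)=p(0)=1$. Let $H:=|p|_1+|q|_1\ge2$ and

$$W:=w(p'q-pq')-2Kt\,w\beta'pq.$$

From $p=qX+O(w^{j+1})$, we get $W=O(w^{j+1})$. Also $\|W\|\le(2j+2Ktn)H^2\le4KtnH^2$. By Schwarz's lemma, $|W|\le4KtnH^2e^{-j/n}$ on the circle $|w|=e^{-1/n}$.

On this circle, $\log(H^2/|pq|)$ is nonnegative, and its mean is at most $2\log H$ by Jensen's formula. By Markov's inequality, $H^2/|pq|\le H^{4/\mu}$ outside a set $\mathcal E$ of normalized measure at most $\mu/2$. Now consider the identity

$$2Kt\,w\beta'=\frac{wp'}p-\frac{wq'}q-\frac W{pq}.\tag{17}$$

For any $\zeta\in\mathbb C$,

$$\operatorname{Re}\frac w{w-\zeta}=\frac12+\frac{|w|^2-|\zeta|^2}{2|w-\zeta|^2},$$

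and the absolute value of this function has mean at most one on any circle centered at the origin. Hence $|\operatorname{Re}(wp'/p)|$ and $|\operatorname{Re}(wq'/q)|$ each have mean at most $j$.

Integrate the absolute value of the real part of (17) over the complement of $\mathcal E$. Using (13) and $|w\beta'|\le n$, we obtain

$$K\mu tn\le2j+4Ktn\,H^{4/\mu}e^{-j/n}.$$

Since $2j\le2tn\le K\mu tn/2$, it follows that

$$H\ge(\mu/8)^{\mu/4}e^{\mu j/(4n)}\ge\tfrac12e^{\mu j/(4n)},$$

which is (16).

By the Hahn–Banach theorem, the functional $(p,q)\mapsto q(0)$ extends, with the bound (16), to all pairs of real polynomials of degree at most $j$. Thus there are real polynomials $u_j,v_j$ of degree at most $j$, with coefficients bounded by $2e^{-\mu j/(4n)}$, such that

$$q(0)=[w^j](u_jp+v_jq)=[w^j]\big((u_jX+v_j)q\big)$$

for every $q$ and its associated $p$. Taking $q=1,w,\dots,w^j$ gives $u_jX+v_j=w^j+O(w^{j+1})$. Multiplication by $F_2^t$ settles the case $j\le nt$, since $L\ge n$.

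For $nt<j\le3Lt$, take $(u_j,v_j):=w^{j-nt}(u_{nt},v_{nt})$ and use $t/4\ge j/(12L)$. ∎

### C. Overall procedure and main theorem

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $n\ge1$ and $\rho\in[e^{-c/n},1]$. If two plants of order at most $n$ are $\rho$-stabilized by a common controller, then they are $\rho$-stabilized by a common integer controller.*

*Proof.* Let $(A^{\rm ini},B^{\rm ini})$ be the given controller, with closed-loop units $Q_i^{\rm ini}$. Equal plants are covered by Proposition 1. If one plant is zero, then $A^{\rm ini}$ is a unit, and Lemma 1 applies to $(1,B^{\rm ini}/A^{\rm ini})$; this is the finite impulse response approximation of [5]. We may therefore use the setting of Section IV-A.

Put $L_1:=\lceil10K/\delta\rceil$ and

$$c:=\min\Big\{\frac{\mu}{24L_0},\ \frac{\log2}{3L_0+L_1}\Big\}.$$

Since $1\le R\le e^{c/n}$,

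$$R\le e^{\mu/(24L)},\qquad R^{3L+L_1n}\le2.\tag{18}$$

Write $N_1N_2=\nu w^d+O(w^{d+1})$ with $\nu\ne0$, and choose $j_0\ge1$ so large that

$$\frac{R^d}{|\nu|}\,\max_{i=1,2}\Big\|\frac{\Delta N_i}{Q_i^{\rm ini}}\Big\|\,\sum_{j\ge j_0}(j+1)e^{-\mu j/(24L)}\le\frac12.\tag{19}$$

Let $t\ge j_0$ be an integer. In this proof, $M$ denotes constants independent of $t$.

*Step 1: amplification.* Multiply $(A^{\rm ini},B^{\rm ini})$ by $F_2^t$, and apply (11) with

$$u=Q_1^{\rm ini}\,\frac{F_1^t-F_2^t}{\Delta},\qquad v=y=0.$$

By (12), we now have $Q_i=Q_i^{\rm ini}F_i^t$ for $i=1,2$. In particular, $A(0)=Q_1(0)=1$.

*Step 2: the first coefficients.* Multiply $(A,B)$ by $\Theta:=\exp\big(\sum_{1\le j<j_0+d}\theta_jw^j\big)$. The coefficient $[w^j](\Theta A)$ is $\theta_j$ plus a function of $\theta_1,\dots,\theta_{j-1}$. We can thus choose real $\theta_j$ successively, with $|\theta_j|\le R^j/2$, so that this coefficient lies in $R^j\mathbb Z$ for all $j<j_0+d$. As $j_0$ is fixed, $1/M\le|\Theta|\le M$ on $|w|\le e$.

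*Step 3: the middle coefficients.* For $j=j_0,\dots,3Lt$ in turn, apply (11) with

$$u=\frac{\theta_{j+d}}\nu\,\Theta N_1u_jF_1^t,\qquad v=\frac{\theta_{j+d}}\nu\,\Theta N_2v_jF_2^t,\qquad y=0.$$

By Proposition 3, this adds $\theta_{j+d}w^{j+d}+O(w^{j+d+1})$ to $A$. Choose a real $\theta_{j+d}$ with $|\theta_{j+d}|\le R^{j+d}/2$ so that $[w^{j+d}]A\in R^{j+d}\mathbb Z$.

By (12), (18), and (19), the total change of $Q_i$ in this step is at most $\frac12|\Theta Q_i^{\rm ini}F_i^t|$ on the closed unit disk. Hence

$$|Q_i|\ge|F_i|^t/M\quad\text{on }|w|\le1,\qquad i=1,2,\tag{20}$$

and the coefficients of $A$ satisfy (10) through degree $3Lt$.

*Step 4: termination.* The current $A$ is holomorphic in $|w|<e^{\delta/n}$. Fix $r\in(e^{\delta/(2n)},e^{\delta/n})$, independent of $t$, such that $\Delta$ has no zero on $|w|=r$. Since $u_j$ has degree at most $3Lt$, we have $\|u_j\|_r\le r^{3Lt}\|u_j\|$, and likewise for $v_j$. Moreover, $\sum_j|\theta_{j+d}|(\|u_j\|+\|v_j\|)\le M$ by (18). The formulas of Steps 1–3 therefore give

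$$\|A\|_r\le Me^{2Kt}r^{3Lt}.$$

Let $\ell:=(3L+L_1n)t$, and let $A_{>\ell}$ be the part of the Taylor series of $A$ beyond degree $\ell$. Cauchy's estimates and $r^{L_1n}\ge e^{5K}$ give $\|A_{>\ell}\|\le Me^{-3Kt}$. Hence

$$|A_{>\ell}|\le Me^{-Kt}|F_i|^t\quad\text{on }|w|\le1,\qquad i=1,2.\tag{21}$$

Delete $A_{>\ell}$ from $A$, and round each remaining coefficient $[w^j]A$ to $R^j\mathbb Z$. The result is a polynomial $\hat A$ that satisfies (10) and has the form

$$\hat A=A-A_{>\ell}+w^{3Lt}b,$$

where $b$ is a real polynomial. By (18), $\|b\|\le\ell R^\ell\le Mt2^t$.

With $U,V,Z$ from Proposition 2, apply (11) once more with

$$u=bU,\qquad v=bV,\qquad y=bZ-A_{>\ell}.$$

Then $A^+=\hat A$. By (12), (21), and the maximum principle,

$$|Q_i^+-Q_i|\le M\big(t2^{-t}+e^{-Kt}\big)|F_i|^t\quad\text{on }|w|\le1.$$

In view of (20), both $Q_i^+$ are units for large $t$. Undoing the substitution and applying Lemma 1 completes the proof. ∎

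**Remark 3.** At $\rho=1$, Theorem 3 holds without any restriction on the orders. The classical parity interlacing test [8]–[10], applied to $z^{-1}P_1$ and $z^{-1}P_2$, therefore also decides whether two plants have a common stabilizing integer controller.

## V. Application to Conversion Problem

In the conversion problem of [1], [7], a pre-designed controller

$$\frac1{D_c(z)}\begin{bmatrix}N_c(z)&N_{c,r}(z)\end{bmatrix},\qquad\deg N_c<\deg D_c,\quad\deg N_{c,r}\le\deg D_c,\tag{22}$$

receives the plant output and a reference. It is to be replaced by an integer controller with the same reference-to-output transfer function for the nominal plant $P_1$, namely

$$T_{ry}=\frac{N_{c,r}N_{p,1}}{D_{p,1}D_c-N_{p,1}N_c}.$$

By [1, Theorem 2], this is possible when $D_c$ and $N_{p,1}$ are coprime. Under the same coprimality assumption, the conversion of (22) can also retain stability for a second plant.

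**Theorem 4.** *Let $P_1,P_2$ have order at most $n$, where $n\ge1$, and let $\rho\in[e^{-c/n},1]$. Suppose that (22) $\rho$-stabilizes both plants and that $D_c$ and $N_{p,1}$ are coprime. Then some controller of the form (22) with an integer monic denominator $\rho$-stabilizes both plants and yields the same $T_{ry}$ for $P_1$.*

*Proof.* We use the unscaled variable of Section II. Let $Q_1^{\rm ini}$ be the polynomial (4) of the pre-designed controller, and put $B_r:=w^{n_c}N_{c,r}(1/w)$. Then $T_{ry}=B_rN_1/(wQ_1^{\rm ini})$. The coprimality assumption implies that $N_1$ and $Q_1^{\rm ini}$ are coprime.

Let $(A,B)$ be an integer controller from Theorem 3, with closed-loop polynomials $Q_1,Q_2$. For each $j$, let $V_j$ be the real polynomial of degree less than $\deg Q_1^{\rm ini}$ such that

$$w^jV_jN_1\equiv Q_1\pmod{Q_1^{\rm ini}}.$$

All roots of $Q_1^{\rm ini}$ have modulus greater than $R$. Hence multiplication by $w^{-1}$ modulo $Q_1^{\rm ini}$ has spectral radius less than $1/R$, and $\|w^jV_j\|_R\to0$.

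For large $j$, replacing $B$ by $B+w^jV_j$ keeps both loops $\rho$-stable and makes $Q_1$ divisible by $Q_1^{\rm ini}$. Take the polynomial $B_rQ_1/Q_1^{\rm ini}$ as the new reference numerator. This preserves $T_{ry}$, and choosing $n_c$ large gives the form (22). ∎

The range of $\rho$ in Theorem 4 is again tight up to the value of $c$. Take $C_0$ as the feedback part of (22) and the plant $P_0=1$ of (5) as the nominal one, so that the coprimality assumption holds. By Theorem 2, no conversion method can guarantee a rate $\rho<e^{-2/n}$ for one additional plant of order $n\ge2$. By Theorem 1, none can guarantee any rate $\rho<1$ for two additional plants.

## VI. Conclusion

The integer constraint does not limit the decay rate of a single plant. For two plants of order at most $n$, it never destroys simultaneous stabilizability, but the best rate guaranteed to survive is $1-\Theta(1/n)$. For three plants, no rate below one is guaranteed, even at order one.

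Two questions remain open. One is the best constant in the exponent for two plants. The other is whether three or more simultaneously stabilizable plants always have a common integer controller at $\rho=1$. Our lower bounds do not reach that case, because they apply Lemma 2 on a disk of radius greater than one.
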